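\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Harm}{\mathcal{H}}
\newcommand{\Tube}{\mathcal{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\pr}{\mathbf{Pr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Covers for Near-Zero Sets of Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

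\begin{document}
\maketitle

\begin{abstract}
Consider the set $S$ of points in a ball of radius $R$ at which every unit-norm polynomial in a codimension-$k$ space of degree-$d$ forms on $\R^m$ has absolute value at most $\delta$. Diakonikolas and Kane (FOCS 2020) proved that $S$ has an $\eps$-cover of size $(2dkmR/\eps)^{O(d^2k^{1/d})}$ when $\delta\le \eps^d(\eps/(2dkmR))^{Cd}$. We prove that as soon as $\delta\le\eps^d/2$, it has an $\eps$-cover of size
\[
(2kd)^{C}(CR/\eps)^{r},\qquad\text{where } r=\max\Big\{j:\tbinom{j+d-1}{d}\le k\Big\}\le dk^{1/d}
\]
and $C$ is a universal constant. The exponent $r$ is exactly optimal for every $k$ and $d$, and the condition on $\delta$ is optimal up to the factor $2$. For $d=\Theta(\log k)$ and constant $R/\eps$, the cover has polynomial size in $k$, where the earlier bound is quasi-polynomial.

We also give a randomized algorithm that, for $\delta\le(c\eps)^d$, computes a cover of size $(2R/\eps)^{O(dk^{1/d})}$ in time polynomial in this size and in $\binom{m+d}{d}$. For $d=O(\log k)$, this size is optimal up to the constant in the exponent.
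\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Motivation}

Approximate moments of $k$ unknown vectors reveal a large space of polynomials that are small on all of these vectors. Diakonikolas and Kane~\cite{DK20} turned this observation into a general method for learning latent variable models. The method rests on a geometric theorem, which says that such a space of polynomials leaves few possibilities for the vectors.

Let $V$ be a subspace of codimension at most $k$ in the space of degree-$d$ forms (real homogeneous polynomials) on $\R^m$. Write $\|p\|$ for the $\ell_2$-norm of the symmetric tensor of a form $p$, and $|x|$ for the Euclidean norm. The \emph{near-zero set} of $V$ is
\[
S(V,R,\delta)=\{x\in\R^m:\ |x|\le R,\ \ |p(x)|\le\delta\|p\|\ \text{ for all }p\in V\}.
\]
The main theorem of~\cite{DK20} gives, for $\eps\le R$, an efficiently computable $\eps$-cover of this set of size
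\begin{equation}\label{eq:DK}
(2dkmR/\eps)^{C^2d^2k^{1/d}},\qquad\text{provided that}\quad \delta\le\eps^d\big(\eps/(2dkmR)\big)^{Cd}.
\end{equation}
That paper also shows how to replace $m$ by $O(k^2R^2/\eps^2)$.

Two examples limit any result of this kind. Throughout, let
\[
r=r(k,d)=\max\Big\{j\ge1:\tbinom{j+d-1}{d}\le k\Big\}.
\]
As noted in~\cite{DK20}, the forms vanishing on an $r$-dimensional subspace have codimension at most $k$, so $(R/\eps)^r$ balls may be needed. Also, every near-zero set contains the ball of radius $\min\{R,\delta^{1/d}\}$, so a bound independent of $m$ requires $\delta\le\eps^d$. We show that these two examples give the true exponent and the true range of $\delta$.

\subsection{Overview of Our Approach}

The proof in~\cite{DK20} is an induction on the degree and the number of variables. We keep one of its observations, that an orthogonal projection of a near-zero set lies in a near-zero set with the same parameters, but we never lower the degree. There are three steps.

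First, we prove a coarse bound with exponent $O(r)$. There is a list of $O(k)$ directions such that every point of $S$ away from the origin correlates with some of them. We guess a direction from the list, project it away, and repeat. An unlikely guess is needed only when it removes a correspondingly large part of the point.

Second, we apply a Gaussian map to $\R^n$ with $n=O(r)$. By the coarse bound, most points of a packing of $S$ stay separated. Such a map can amplify the errors in the equations, through the traces of the error tensors. We avoid this loss by using harmonic polynomials.

Third, we reveal the coordinates of a point of the image in a random orthonormal basis. The first $r+1$ coordinates nearly satisfy one equation, which leaves about $(R/\eps)^r$ possibilities for them. The remaining coordinates are almost determined by the earlier ones. On average, coordinate $r+s$ has only $\poly((r+d)/s)$ possibilities. The product of these numbers does not depend on $\eps$, and it is at most $2^{O(r)}\poly(kd)$.

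Our algorithm uses a separate idea. Pure Gaussian noise of a suitable variance looks, with probability $\exp(-O(dk^{1/d}))$, like a noisy copy of any given unit vector in $S$. We show that a semidefinite program of degree $2d$ removes noise of this magnitude.

\subsection{Main Result: Optimal Covers for Near-Zero Sets}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $d,k,m\in\Z_+$, let $0<\eps\le R$, and let $0\le\delta\le\eps^d/2$. For every space $V$ of degree-$d$ forms on $\R^m$ of codimension at most $k$, the set $S(V,R,\delta)$ has an $\eps$-cover of size at most
\[
(2kd)^C\,(CR/\eps)^{r}.
\]
\end{theorem}

\begin{theorem}\label{thm:alg}
There are a universal constant $c>0$ and a randomized algorithm with the following guarantee. Given $V$ as above, $0<\eps\le R$ and $\delta\le(c\eps)^d$, it outputs at most $M=(2R/\eps)^{O(dk^{1/d})}$ points that form an $\eps$-cover of $S(V,R,\delta)$ with probability at least $9/10$. It uses $M\cdot\poly\big(\binom{m+d}{d}\big)$ real arithmetic operations and Gaussian samples.
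\end{theorem}

\paragraph{Discussion.}
As in~\cite{DK20}, let $f=f(R,d,\eps,\delta,k,m)$ be the size of a smallest $\eps$-cover for the worst $V$. Suppose that $m\ge k$, $\eps\le R/2$ and $\delta\le\eps^d/2$. Theorem~\ref{thm:main} and the examples in Section~\ref{ssec:lower} give
\[
\max\{k,(R/\eps)^r\}\ \le\ f\ \le\ (2kd)^C(CR/\eps)^r .
\]
Thus $\log f=r\log(R/\eps)+O(r+\log(kd))$. If $d\le k$, which is automatic unless $r=1$, we also get $\log f=\Theta(\log k+r\log(R/\eps))$.

To compare with~\eqref{eq:DK}, take $m=k$ and $R/\eps$ constant. For $d=2$, the bound drops from $k^{O(\sqrt k)}$ to $2^{O(\sqrt k)}$. For $d=\Theta(\log k)$, which is the choice behind the quasi-polynomial algorithms of~\cite{DK20}, it drops from $k^{O(\log^2k)}$ to $k^{O(1)}$.

Theorem~\ref{thm:alg} improves the size, the running time and the range of $\delta$ in the algorithm of~\cite{DK20}. When $d=O(\log k)$ we have $dk^{1/d}=\Theta(r)$, so its exponent is optimal up to a constant factor. We do not obtain an algorithm with the exact exponent $r$.

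\paragraph{Prior Work on Covering Algebraic Sets.}
We know of no earlier improvement of~\eqref{eq:DK}. For exact zero sets, Zhang and Kileel~\cite{ZK23} bound the logarithm of the covering number of an $r$-dimensional real variety in the unit ball, defined in degree $d$, by $r\log(1/\eps)+O(m\log d+r\log m)$. Related bounds appear in~\cite{Lot15,BP24}. These results depend on the ambient dimension or on the degree of the variety. They also do not apply to near-zero sets, which may contain points far from every common zero of $V$. Over finite fields, Nie and Wang~\cite{NW15} bound the number of common zeros of the low-degree polynomials vanishing on a given set.

Several learning problems from~\cite{DK20} have since been solved in polynomial time by methods that do not cover a whole near-zero set~\cite{DK25,TH26,CQW26}. We claim no new bounds for those problems.

\paragraph{Related Techniques.}
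Lemma~\ref{lem:list} is the greedy decomposition of Frieze and Kannan~\cite{FK99}; see~\cite{ERV22} for symmetric tensors. Trading probability for correlation, as we do in Lemma~\ref{lem:subspace}, resembles the reweighting of~\cite{BKS17}. Bounding covering numbers by dimension reduction is the theme of~\cite{MMP16}, and our third step is an escape argument in the sense of Gordon~\cite{Gor88}. Lemma~\ref{lem:tube} is close to Kane's comparison of a polynomial with its derivatives~\cite{Kan11}. We also use barycentric spanners~\cite{AK08}. Denoising by a sum-of-squares relaxation of small Gaussian width is a known method; see, e.g.,~\cite{DNNS22}.

\subsection{Organization}

Section~\ref{sec:prelims} collects notation and tools. Section~\ref{sec:geo} proves Theorem~\ref{thm:main}, the lower bounds, and Theorem~\ref{thm:alg}. Section~\ref{sec:params} states the consequence for recovering vectors from moments. One estimate for Gegenbauer polynomials is proved in the appendix.

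\section{Preliminaries}\label{sec:prelims}

\paragraph{Basic Notation and Definitions.}
We write $B(x,t)$ for the closed Euclidean ball and $\Pi_E$ for the orthogonal projection onto a subspace $E$. An $\eps$-cover of $X$ is a set of points, not necessarily in $X$, whose $\eps$-balls cover $X$. A ball of radius $t$ in $\R^\ell$ has an $\eps$-cover of size $(1+2t/\eps)^\ell$. The unit sphere of $\R^\ell$ has one consisting of at most $2\ell(1+2/\eps)^{\ell-1}$ unit vectors. Both bounds follow by comparing volumes. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

Put $D(j)=\binom{j+d-1}{d}$ and $\lambda=1+d/r$. Then $D(r)\le k<D(r+1)=\lambda D(r)$, and the usual estimates for binomial coefficients give
\begin{equation}\label{eq:params}
k\le(e\lambda)^r,\qquad d\le\lambda^r\le D(r+1)\le 2kd,\qquad r\le dk^{1/d}\le e\lambda r .
\end{equation}
So it suffices to prove Theorem~\ref{thm:main} with the bound $(2\lambda)^{O(r)}(R/\eps)^r$. Note that the factor $(2\lambda)^{O(r)}$ absorbs any fixed polynomial in $k$, $d$ and $r$.

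\subsection{Tools from Linear Algebra}

We identify a form $p$ on a Euclidean space $E$ with its tensor in $\Sym^d(E)$, so that $p(x)=\langle p,x^{\otimes d}\rangle$ and $|p(x)|\le\|p\||x|^d$. A form on a subspace is regarded as a form on the whole space by composing with the orthogonal projection. This preserves its norm. For any space $V$ of forms, let
\[
Z(V,\delta)=\{x:|p(x)|\le\delta\|p\|\text{ for all }p\in V\}=\{x:\|\Pi_Vx^{\otimes d}\|\le\delta\}.
\]
The following is immediate from the definitions.

\begin{fact}[\cite{DK20}]\label{fact:proj}
Let $V$ have codimension at most $k$ in $\Sym^d(\R^m)$, let $E\subseteq\R^m$ be a subspace, and put $V_E=V\cap\Sym^d(E)$. Then $V_E$ has codimension at most $k$ in $\Sym^d(E)$, and $\Pi_EZ(V,\delta)\subseteq Z(V_E,\delta)$.
\end{fact}

\paragraph{Harmonic Polynomials.}
Let $\Harm_d(E)\subseteq\Sym^d(E)$ be the space of harmonic forms, that is, of traceless symmetric tensors. A harmonic form on a subspace is harmonic on the whole space, so Fact~\ref{fact:proj} also holds with $\Harm_d$ in place of $\Sym^d$.

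Let $q\ge8$ and let $H$ be the orthogonal projection onto $\Harm_d(\R^q)$. The norm $\|Ha^{\otimes d}\|$ is the same for all unit vectors $a$. It is at least $2^{-d/2}$, because $\mathrm{Re}(x_1+ix_2)^d$ is harmonic, has norm at most $2^{d/2}$, and equals $1$ at $(1,0,\dots,0)$. Put $\phi(a)=Ha^{\otimes d}/\|Ha^{\otimes d}\|$. We use the following standard facts~\cite[Chapter 1]{DX13}:
\begin{itemize}
\item The dimension $h$ of $\Harm_d(\R^q)$ equals $\binom{q+d-2}{d}+\binom{q+d-3}{d-1}$, so $h\ge D(q-1)$.
\item For a uniformly random unit vector $a$, we have $\E[\phi(a)\phi(a)^T]=I/h$.
\item $\langle\phi(a),\phi(v)\rangle=\Gamma(a\cdot v)$, where $\Gamma$ is the Gegenbauer polynomial of degree $d$ and index $(q-2)/2$, normalized by $\Gamma(1)=1$.
\end{itemize}
The next estimate is proved in Appendix~\ref{app:geg}.

\begin{fact}\label{fact:geg}
Let $A=2d(q+d)/q$ and $\rho_0=q/(5(q+d))$. If $a,v\in\R^q$ are unit vectors with $|a-v|\le\rho_0$, then $\Gamma(a\cdot v)\ge\exp(-A|a-v|^2)$.
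\end{fact}

\subsection{Tools from Probability}

Let $g$ be a standard real Gaussian vector and $p$ a form of degree $i$. The top Hermite component of $p$ has squared $L_2$-norm $i!\|p\|^2$, and it is all of $p$ when $p$ is harmonic. Hence
\begin{equation}\label{eq:wick}
\E[p(g)^2]\ge i!\,\|p\|^2,\qquad\text{with equality if $p$ is harmonic.}
\end{equation}
For a standard complex Gaussian vector, we have $\E|p(g)|^2=i!\|p\|^2$ for every form $p$ of degree $i$.

\begin{theorem}[\cite{CW01}]\label{thm:cw}
If $F$ is a nonzero polynomial of degree at most $i$ and $g$ is a standard real Gaussian vector, then $\pr\big[|F(g)|\le\alpha\,\E[F(g)^2]^{1/2}\big]=O(i\alpha^{1/i})$ for all $\alpha>0$.
\end{theorem}

We also use two standard concentration bounds. A $1$-Lipschitz function $F$ of a uniformly random unit vector in $\R^q$ satisfies $\pr[|F-\E F|\ge u]\le2e^{-\Omega(qu^2)}$, and so has variance $O(1/q)$. If $G$ has $n$ rows and independent $N(0,1/n)$ entries, then for $v\ne0$ and $\alpha>0$,
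\begin{equation}\label{eq:smallball}
\pr\big[|Gv|\le\alpha|v|\big]\le(2\alpha)^n .
\end{equation}

\section{Main Geometric Result}\label{sec:geo}

In Sections~\ref{ssec:coarse}--\ref{ssec:count}, the parameters are those of Theorem~\ref{thm:main}.

\subsection{Existence of Coarse Covers}\label{ssec:coarse}

We begin with a bound that has the right exponent up to a constant factor. It will be important that it holds in every ball.

\begin{proposition}\label{prop:coarse}
There is a universal constant $C_0\in\Z_+$ such that, for all $x_0\in\R^m$ and $t\ge\eps$, the set $Z(V,\delta)\cap B(x_0,t)$ has an $\eps$-cover of size at most $(2\lambda t/\eps)^{C_0r}$.
\end{proposition}

The proof needs three lemmas.

\begin{lemma}\label{lem:list}
For each subspace $E\subseteq\R^m$ there is a list of at most $64k$ unit vectors $y_i\in E$ such that $\sum_i(v\cdot y_i)^{2d}\ge1$ for every unit vector $v\in E\cap Z(V_E,\sqrt3/2)$.
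\end{lemma}
\begin{proof}
Let $Q=\sum_jw_j\otimes w_j$, where the $w_j$ are an orthonormal basis of the orthogonal complement of $V_E$ in $\Sym^d(E)$. Then $\|Q\|^2\le k$, and $\langle Q,v^{\otimes2d}\rangle\ge1/4$ for the vectors $v$ in the statement. While some unit vector $y\in E$ has $\langle Q,y^{\otimes 2d}\rangle\ge1/8$, append $y$ to the list and subtract $y^{\otimes2d}/8$ from $Q$. Each step lowers $\|Q\|^2$ by at least $1/64$, so there are at most $64k$ steps. At the end, $\frac14-\frac18\sum_i(v\cdot y_i)^{2d}\le\frac18$.
\end{proof}

Put $\eps_0=3^{-1/(2d)}\eps$. Then $\delta\le\frac{\sqrt3}{2}\eps_0^d$, $\ \eps_0\ge\eps/2$, and, by convexity, $\eps_0^2\le(1-\frac{2}{3d})\eps^2$.

\begin{lemma}\label{lem:subspace}
There are $\omega\in[2,2\lambda]$ and $\ell=O(r)$, with $d^\ell\le(2\lambda)^{O(r)}$, such that the following holds. For every $x_0\in\R^m$ there is a random subspace $U\ni x_0$ of dimension at most $\ell$ such that each $x\in Z(V,\delta)$ satisfies
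\[
\pr\big[\dist(x,U)\le\max\{\eps_0,|x-x_0|/(2\omega)\}\big]\ge\omega^{-O(r)}.
\]
\end{lemma}
\begin{proof}
Start with $U=\R x_0$. In one \emph{step}, take the list of Lemma~\ref{lem:list} for $E=U^\perp$ and, if it is nonempty, add a uniformly random member $y$ to $U$. This process does not depend on $x$.

Fix $x\in Z(V,\delta)$, and suppose that currently $\dist(x,U)>\eps_0$. By Fact~\ref{fact:proj}, the unit vector $v$ in the direction of $\Pi_Ex$ lies in $Z(V_E,\sqrt3/2)$. The next step multiplies $\dist(x,U)^2$ by $1-\xi$, where $\xi=(v\cdot y)^2$ satisfies
\begin{equation}\label{eq:xi}
\E[\xi^d]\ge1/(64k).
\end{equation}
Let $\lambda_0\ge16$ be a large universal constant.

\emph{Case $\lambda>\lambda_0$.} We take one step, with $\ell=2$ and $\omega=\lambda^{1/4}$. By~\eqref{eq:xi}, some member of the list has $\xi\ge(64k)^{-1/d}$. For this member, \eqref{eq:params} gives
\[
1-\xi\le\frac{\ln(64k)}{d}\le\frac{\ln(64e\lambda)}{\lambda-1}\le\frac1{4\omega^2}.
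\]
It is chosen with probability at least $1/(64k)\ge\omega^{-O(r)}$. Also $d^\ell\le\lambda^{2r}$.

\emph{Case $\lambda\le\lambda_0$.} Let $\omega=2$ and $\theta=(64k)^{-1/d}/4$, so that $d/\theta=O(r)$ by~\eqref{eq:params}. We take $\lfloor4/\theta\rfloor$ steps and put $\ell=1+\lfloor4/\theta\rfloor$. Then $d\ell=O(r)$, which gives both conditions on $\ell$.

Whenever~\eqref{eq:xi} holds, there is $u\in\{1,2,4,\dots\}$ with
\[
\pr[\xi\ge u\theta]\ge(2u)^{-2d}\ge e^{-2du}.
\]
Otherwise we would have $\E[\xi^d]\le\theta^d+\sum_u(2u\theta)^d(2u)^{-2d}\le2\theta^d<1/(64k)$. Since $\xi\le1$, we have $u\theta\le1$. Choose such a $u$ for the current $U$. Call the step \emph{successful} if $\xi\ge u\theta$, and in that case add $u\theta$ to a score that starts at $0$.

Consider the event that all steps succeed until either the score reaches $3$ or $\dist(x,U)\le\eps_0$. Along such a run the score stays at most $4$, so the run has at most $4/\theta$ steps. By backward induction, the probability of completing the run from a state with score $\gamma$ is at least $e^{-2d(4-\gamma)/\theta}$. Hence the event has probability at least $e^{-8d/\theta}=2^{-O(r)}$. If the score reaches $3$, then $\dist(x,U)^2\le e^{-3}|x-x_0|^2\le|x-x_0|^2/16$. Further steps cannot increase the distance.
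\end{proof}

The next lemma converts a random guess into a cover, with almost no loss in the radius and no dependence on $m$.

\begin{lemma}\label{lem:round}
Let $t\ge\eps$, $X\subseteq B(x_0,t)$, $M\ge1$ and $\eps_1^2=(1-\frac1{3d})\eps^2$. Suppose that a probability measure $\nu$ satisfies $\nu(B(x,\eps_1))\ge1/M$ for all $x\in X$. Then $X$ has an $\eps$-cover of size $O\big((Mdt^2/\eps^2)^2\big)$.
\end{lemma}
\begin{proof}
We may assume that $x_0=0$ and, after conditioning, that $\nu$ is supported on $B(0,2t)$. Let $\psi$ equal $1$ on $(-\infty,\eps_1^2]$, equal $0$ on $[\eps^2,\infty)$, and be linear in between. It is $(3d/\eps^2)$-Lipschitz. Draw $y_1,\dots,y_N$ independently from $\nu$, and let $\varsigma_i$ be independent random signs. By symmetrization and the contraction principle~\cite[Chapter 4]{LT91},
\begin{align*}
&\E\sup_{x\in X}\Big(\E_{y\sim\nu}\psi(|y-x|^2)-\frac1N\sum_i\psi(|y_i-x|^2)\Big)\\
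&\qquad\le\frac{6d}{\eps^2N}\,\E\sup_{|x|\le t}\sum_i\varsigma_i\big(|y_i|^2-2x\cdot y_i+|x|^2\big)=O\Big(\frac{dt^2}{\eps^2\sqrt N}\Big).
\end{align*}
The last step uses $\E|\sum_i\varsigma_iy_i|\le2t\sqrt N$ and $\E|\sum_i\varsigma_i|\le\sqrt N$. For $N$ of the stated size, some sample makes the supremum smaller than $1/M$. Then each $x\in X$ has $\psi(|y_i-x|^2)>0$ for some $i$, so $|y_i-x|<\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
We generate a random point in rounds. We keep a center $z$ and a radius $\tau$, initially $x_0$ and $t$. Each round draws $U\ni z$ from Lemma~\ref{lem:subspace}.
\begin{itemize}
\item If $\tau>2\omega\eps_0$, replace $z$ by a uniformly random point of a $\tau/(2\omega)$-cover of $U\cap B(z,\tau)$, of size at most $(5\omega)^\ell$. Then replace $\tau$ by $\tau/\omega$.
\item Otherwise, output a uniformly random point of an $\eps/(2d)$-cover of $U\cap B(z,\tau)$ that lies in $U$ and has size at most $(9\omega d)^\ell$.
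\end{itemize}
Fix $x\in Z(V,\delta)\cap B(x_0,t)$. If $|x-z|\le\tau$ at the start of a round, then $\Pi_Ux\in U\cap B(z,\tau)$. So a round of the first kind preserves the inequality $|x-z|\le\tau$ with probability at least $\omega^{-O(r)}$. The number $J$ of such rounds satisfies $\omega^J\le t/\eps$, because $2\eps_0\ge\eps$.

Suppose the inequality holds in the last round. With probability at least $(2\lambda)^{-O(r)}$, we have $\dist(x,U)\le\eps_0$ and the output is within $\eps/(2d)$ of $\Pi_Ux$. Its squared distance from $x$ is then at most $\eps_0^2+\eps^2/(4d^2)\le\eps_1^2$. Lemma~\ref{lem:round}, with $M=(2\lambda t/\eps)^{O(r)}$, finishes the proof.
\end{proof}

\subsection{Dimension Reduction}\label{ssec:dimred}

From here to the end of Section~\ref{ssec:count}, we fix
\[
n=2C_0r,\qquad \sigma=\eps/(100\lambda).
\]

\begin{definition}\label{def:adm}
A finite set $Y\subseteq B(0,10R)\subseteq\R^n$ is \emph{admissible} if:
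\begin{itemize}
\item[(a)] distinct points of $Y$ are at distance more than $\sigma$;
\item[(b)] $Y\subseteq Z(V_1,(10\lambda\eps)^d)$ for some $V_1$ of codimension at most $k$ in $\Harm_d(\R^n)$;
\item[(c)] $Y\subseteq Z(V_2,(40k^2\eps)^d)$ for some $V_2$ of codimension at most $k$ in $\Sym^d(\R^n)$.
\end{itemize}
\end{definition}

Conditions (b) and (c) serve different purposes. Condition (b) is accurate enough to be used for $\Theta(r)$ coordinates. Condition (c) loses a factor $\poly(k)$ and will be used only a constant number of times. We need it because it supplies an equation in as few as $r+1$ variables.

\begin{proposition}\label{prop:dimred}
Let $P\subseteq S(V,R,\delta)$ have pairwise distances greater than $3\eps$. Then there is an admissible set $Y$ with $|Y|\ge|P|/2$.
\end{proposition}
\begin{proof}
Let $W=V^\perp$, and let $G$ be an $n\times m$ matrix with independent $N(0,1/n)$ entries. For each $x\in P$ we describe four events, each of probability at least $0.99$.

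\emph{Norm.} The event is $|Gx|\le10R$. Its probability is bounded by Markov's inequality.

\emph{Separation.} The event is that $|G(x-x')|>\sigma$ for all other $x'\in P$. By Proposition~\ref{prop:coarse}, at most $(2^{l+2}\lambda)^{n/2}$ points $x'\in P$ satisfy $2^l\eps<|x-x'|\le2^{l+1}\eps$. By~\eqref{eq:smallball}, the event fails with probability at most
\[
\sum_{l\ge0}(2^{l+2}\lambda)^{n/2}\Big(\frac{2^{-l}}{50\lambda}\Big)^n\le\sum_{l\ge0}\Big(\frac{2^{-l/2}}{25}\Big)^n<0.01 .
\]

\emph{Harmonic forms.} Let $V_1$ consist of the harmonic forms orthogonal to $G^{\otimes d}W$. Put $T=\Pi_Vx^{\otimes d}$. Then $\|T\|\le\delta$, and $p(Gx)=\langle p,G^{\otimes d}T\rangle$ for $p\in V_1$.

For any fixed harmonic $p$, the expression $\langle p,G^{\otimes d}T\rangle$ is a form of degree $d$ in the entries of $G$. Its tensor has the entry $p_{i_1\dots i_d}T_{j_1\dots j_d}$ at position $((i_1,j_1),\dots,(i_d,j_d))$. This tensor is symmetric, and it is traceless because $p$ is. By~\eqref{eq:wick}, the second moment of the expression is $d!\,n^{-d}\|p\|^2\|T\|^2$. Summing over an orthonormal basis of $\Harm_d(\R^n)$ gives
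\[
\E\big\|\Pi_{\Harm_d(\R^n)}G^{\otimes d}T\big\|^2\le D(n)\,d!\,n^{-d}\delta^2\le\lambda^d\delta^2 .
\]
The event is that this norm is at most $10\lambda^{d/2}\delta$. It implies $Gx\in Z(V_1,(10\lambda\eps)^d)$.

\emph{All forms.} Write $w_x=\Pi_Wx^{\otimes d}$. Choose $x_1,\dots,x_{k'}\in P$, with $k'\le k$, so that the $w_{x_i}$ form a basis of the span of $\{w_x:x\in P\}$ of largest possible volume. By Cramer's rule, $w_x=\sum_ic_iw_{x_i}$ with $|c_i|\le1$. The tensor $T'=x^{\otimes d}-\sum_ic_ix_i^{\otimes d}$ therefore lies in $V$ and has norm at most $(k+1)\delta$. It also lies in $\Sym^d(U_x)$, where $U_x$ is the span of $x,x_1,\dots,x_{k'}$.

The event is that the restriction of $G$ to $U_x$ has Frobenius norm at most $10\sqrt{k+1}$; the expected square of this norm is $\dim U_x\le k+1$. Let $V_2$ consist of the forms vanishing at all $Gx_i$. On the event, every $p\in V_2$ satisfies
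\[
|p(Gx)|=|\langle p,G^{\otimes d}T'\rangle|\le(10\sqrt{k+1})^d(k+1)\delta\|p\|\le(40k^2\eps)^d\|p\| .
\]

The spaces $V_1$ and $V_2$ do not depend on $x$. For some $G$, all four events hold for at least half of the points of $P$. Let $Y$ be the image of these points.
\end{proof}

\subsection{Distance from a Random Point to a Near-Zero Set}\label{ssec:dist}

We prove two estimates. The first uses a single equation. For a degree-$d$ form $p$ on $\R^j$ with $\|p\|=1$, let
\[
\Tube_p(\eta)=\{y\in\R^j:\ |p(y')|\le\eta^d\text{ for some }y'\in B(y,\eta)\}.
\]
This set is symmetric, increases with $\eta$, and satisfies $\alpha\Tube_p(\eta)=\Tube_p(\alpha\eta)$ for $\alpha>0$.

\begin{lemma}\label{lem:tube}
A standard Gaussian vector in $\R^j$ lies in $\Tube_p(\eta)$ with probability $O(d^3\sqrt j\,\eta)$. A uniformly random unit vector does so with probability $O(d^3j\eta)$.
\end{lemma}
\begin{proof}
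Fix $y\in\Tube_p(\eta)$ with $p(y)\ne0$. Expand $p(y+z)=p(y)+\sum_{i=1}^dp_i(z)$, where $p_i$ is a form of degree $i$ and $p_d=p$. Then
\[
|p(y)|\le\eta^d+\sum_{i\ge1}\|p_i\|\eta^i\le2\sum_{i\ge1}\|p_i\|\eta^i .
\]
So $|p(y)|\le(4\eta)^i\|p_i\|$ for some $i\ge1$. Let $u$ be a standard Gaussian vector. By Theorem~\ref{thm:cw} and~\eqref{eq:wick}, with probability at least $1/2$ we have $|p_i(u)|\ge(C_1d\eta)^{-i}|p(y)|$, for a universal constant $C_1$.

Factor $p(y+tu)=p(y)\prod_l(1-t/t_l)$ over its at most $d$ complex roots. Comparing the coefficients of $t^i$ gives $|p_i(u)|\le|p(y)|\,d^i\max_l|t_l|^{-i}$. Hence, with probability at least $1/2$, some root has modulus at most $\tau=C_1d^2\eta$.

Now let $y$ and $u$ be independent standard Gaussian vectors. Condition on $u$ and on the component of $y$ orthogonal to $u$. Almost surely, $p$ restricts to a nonzero polynomial on the resulting line. If $t\mapsto p(y+tu)$ has a root of modulus at most $\tau$, then the standard normal variable $y\cdot u/|u|$ is within $\tau|u|$ of one of at most $d$ fixed real numbers. This has probability at most $d\tau|u|$. Therefore $\frac12\pr[y\in\Tube_p(\eta)]\le d\tau\sqrt j$, which is the first claim.

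For the second, write $y=|y|a$. The unit vector $a$ is independent of the event $|y|\le2\sqrt j$, which has probability at least $3/4$. On this event, $a\in\Tube_p(\eta)$ implies $y\in\Tube_p(2\sqrt j\,\eta)$.
\end{proof}

The second estimate becomes stronger as the dimension grows beyond $r$.

\begin{lemma}\label{lem:far}
There are universal constants $c_0\in(0,1/2)$ and $s_0$ such that the following holds for $s\ge s_0$. Let $j=r+s$ and $\eta_s=c_0s/(j+d)$. Let $E'$ be a linear hyperplane of $\R^j$, and let $V'$ have codimension at most $k$ in $\Harm_d(E')$. Then a uniformly random unit vector of $\R^j$ is within $\eta_s$ of a unit vector in $Z(V',\eta_s^d)$ with probability at most $e^{-c_0s}$.
\end{lemma}
\begin{proof}
We first treat the case in which the forms may use all the variables.

\begin{claim}\label{claim:far}
Let $s$ exceed a large constant, and put $q=r+s$, $\beta=s/(q+d)$ and $\eta=\beta/200$. Let $V'$ have codimension at most $k$ in $\Harm_d(\R^q)$, and let $K$ be the set of unit vectors in $Z(V',\eta^d)$. Then a uniformly random unit vector $a\in\R^q$ satisfies $\pr[\dist(a,K)\le\eta]\le2e^{-\Omega(s)}$.
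\end{claim}
\begin{proof}
Assume that $K$ is nonempty, and put $\rho=\dist(a,K)$. Let $W'$ be the orthogonal complement of $V'$ in $\Harm_d(\R^q)$. Then
\[
\E\|\Pi_{W'}\phi(a)\|^2\le\frac kh\le\frac{D(r+1)}{D(q-1)}=\prod_{i=r+1}^{q-2}\frac i{i+d}\le e^{-(s-2)d/(q+d)}\le e^{-\beta d/2}.
\]
For $v\in K$ we have $\|\Pi_{V'}\phi(v)\|\le(2\eta)^d$, and so $\Gamma(a\cdot v)\le\|\Pi_{W'}\phi(a)\|+(2\eta)^d$. Take $v$ nearest to $a$ and apply Fact~\ref{fact:geg}. Since $\beta\le1$, we get
\begin{equation}\label{eq:laplace}
\E\big[e^{-A\rho^2}\mathbf 1\{\rho\le\rho_0\}\big]\le e^{-\beta d/4}+(2\eta)^d\le\big(e^{-\beta/4}+\beta/100\big)^d\le e^{-\beta d/8}.
\end{equation}

Suppose that $d\ge q$. We have $\eta\le\rho_0$, $A\eta^2\le\beta d/16$ and $\beta d\ge s/2$. So \eqref{eq:laplace} gives $\pr[\rho\le\eta]\le e^{-s/32}$.

Suppose that $d<q$. Then $\rho_0\ge1/10$, $A\le4d$ and $\beta\ge s/(2q)$. We claim that $\tau=\E[\rho^2]$ is at least $s/(4000q)$. This is clear if $\tau>1/200$. Otherwise $\pr[\rho\le\rho_0]\ge1-100\tau\ge e^{-200\tau}$, and $\E[\rho^2\mid\rho\le\rho_0]\le\tau$. By Jensen's inequality, the left side of~\eqref{eq:laplace} is at least $e^{-204d\tau}$. Thus $204\tau\ge\beta/8$, which gives the bound on $\tau$.

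The function $\rho$ is $1$-Lipschitz, so its variance is $O(1/q)$. For large $s$ it follows that $\E\rho\ge\frac1{100}\sqrt{s/q}\ge2\eta$. Concentration on the sphere gives $\pr[\rho\le\eta]\le\pr[\rho\le\E\rho/2]\le2e^{-\Omega(s)}$.
\end{proof}

Now let $a$ be a uniformly random unit vector of $\R^j$ and put $a'=\Pi_{E'}a$. The vector $a'/|a'|$ is uniform on the sphere of $E'$, and $|a'|\ge1/2$ except with probability $2e^{-\Omega(j)}$. Take $c_0\le1/1600$. Suppose that $|a'|\ge1/2$ and that $|a-v|\le\eta_s$ for some $v\in Z(V',\eta_s^d)$. Then $v'=\Pi_{E'}v$ has norm at least $1/4$. So $v'/|v'|$ lies in $Z(V',(4\eta_s)^d)$, and it is within $2|a'-v'|/|a'|\le4\eta_s$ of $a'/|a'|$.

Apply Claim~\ref{claim:far} in $E'$, with $s-1$ in place of $s$. Its parameter $\eta$ is at least $4\eta_s$. The total probability is therefore at most $4e^{-\Omega(s)}$, with a constant that does not depend on $c_0$. This is at most $e^{-c_0s}$ if $c_0$ is small and $s_0$ is large.
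\end{proof}

\subsection{Existence of Optimal Covers}\label{ssec:count}

\begin{proposition}\label{prop:count}
Every admissible set $Y$ has at most $(2\lambda)^{O(r)}(R/\eps)^r$ points.
\end{proposition}
\begin{proof}
Choose a uniformly random orthonormal basis of $\R^n$. Let $E_j$ be the span of its first $j$ vectors and let $\pi_j=\Pi_{E_j}$. Enlarge $s_0$ so that $s_0\ge4$ and $\sum_{s\ge s_0}se^{-c_0s/2}\le1/4$. For a large constant $C_2$, define block lengths $b_s$ and distortions $L_s$ by
\[
\begin{array}{lll}
b_s=1, & L_s=C_2k^2d^3n, & \text{if }2\le s<s_0,\\[4pt]
b_s=1+\Big\lfloor\dfrac{c_0s}{2\ln(5/\eta_s)}\Big\rfloor,\quad & L_s=10\lambda/\eta_s,\quad & \text{if }s\ge s_0.
\end{array}
\]
In both cases $1\le b_s\le s/2$. Start from $s=n-r$ and repeatedly replace $s$ by $s-b_s$ until reaching $1$. Call the values $s\ge2$ that occur \emph{levels}. A point $y\in Y$ is \emph{good at level $s$} if, for all $y'\in Y$,
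\[
|\pi_{r+s-b_s}(y'-y)|\le\sigma\quad\Longrightarrow\quad|\pi_{r+s}(y'-y)|\le L_s\eps .
\]

\begin{claim}\label{claim:good}
Each $y\in Y$ is good at all levels with probability at least $1/2$.
\end{claim}
\begin{proof}
Fix a level $s$, write $j=r+s$ and $b=b_s$, and condition on $E_j$. The orthogonal complement $F$ of $E_{j-b}$ in $E_j$ is then a uniformly random $b$-dimensional subspace of $E_j$. Fix a linear hyperplane $E'$ of $E_j$ that is orthogonal to $y$ and does not depend on $F$.

Suppose that $y'$ violates the implication, and let $v$ be the unit vector in the direction of $\pi_j(y'-y)$. Then $\dist(v,F)\le1/L_s$, so $v$ is within $2/L_s$ of a unit vector of $F$. Every form $p$ on $E'$ satisfies $p(\pi_j(y'-y))=p(y')$, and therefore
\begin{equation}\label{eq:secant}
|p(v)|\le|p(y')|/(L_s\eps)^d .
\end{equation}

Let $s<s_0$. Since $\dim E'\ge r+1$ and $D(r+1)>k$, there is a form $p\in V_2$ on $E'$ with $\|p\|=1$. We choose it independently of $F$. By~\eqref{eq:secant} and Definition~\ref{def:adm}(c), the unit vectors of the line $F$ lie in $\Tube_p(40k^2/L_s)$. By Lemma~\ref{lem:tube}, this has probability $O(1/C_2)$, which is at most $1/(4s_0)$ for large $C_2$.

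Let $s\ge s_0$, and put $V'=V_1\cap\Harm_d(E')$. By~\eqref{eq:secant} and Definition~\ref{def:adm}(b), we have $v\in Z(V',\eta_s^d)$. The unit sphere of $F$ has an $\eta_s/2$-cover by at most $2b(5/\eta_s)^{b-1}\le se^{c_0s/2}$ unit vectors. Generate $F$ and this cover by applying a uniformly random rotation to a fixed subspace and cover. Then each point of the cover is uniform on the sphere of $E_j$. Since $2/L_s\le\eta_s/2$, one of these points is within $\eta_s$ of $v$. By Lemma~\ref{lem:far} and a union bound, this has probability at most $se^{-c_0s/2}$.

The sum of these probabilities over all levels is at most $1/2$.
\end{proof}

Fix a basis for which the set $Y'$ of points that are good at all levels has $|Y'|\ge|Y|/2$. Tile each $E_j$ by half-open cubes of side $\sigma/\sqrt n$ aligned with this basis. Let $N_j$ be the number of cubes that meet $\pi_jY'$. The cubes have diameter at most $\sigma$, so $N_n=|Y'|$ by Definition~\ref{def:adm}(a). We bound $N_{r+1}$, and then the growth from $N_{r+1}$ to $N_n$.

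\emph{The first $r+1$ coordinates.} Let $j=r+1$, and take a form $p\in V_2$ on $E_j$ with $\|p\|=1$. Every cube that meets $\pi_jY'$ lies in $X=\Tube_p(40k^2\eps)\cap B(0,11R)$. Dilate $X$ by $\alpha=\sqrt j/(11R)$. The standard Gaussian density is at least $5^{-j}$ on $B(0,\sqrt j)$, so Lemma~\ref{lem:tube} gives
\[
\mathrm{vol}(X)\le(5/\alpha)^j\cdot O(d^3jk^2\eps/R).
\]
Dividing by the volume of a cube, we obtain
\begin{equation}\label{eq:first}
N_{r+1}\le\Big(\frac{55R\sqrt{n/j}}{\sigma}\Big)^{r+1}\cdot O(d^3jk^2\eps/R)\le(2\lambda)^{O(r)}(R/\eps)^r .
\end{equation}

\emph{The remaining coordinates.} Fix a level $s$, with $j$, $b$ and $F$ as above. Consider the points of $Y'$ that project into one cube of $E_{j-b}$. Since they are good, their $F$-components lie in a ball of radius $L_s\eps$. The cubes of $F$ meeting this ball lie in the ball of twice the radius. The unit ball of $\R^b$ has volume at most $(5/\sqrt b)^b$. Hence
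\[
N_j\le N_{j-b}\cdot\big(1000\lambda L_s\sqrt{n/b}\big)^{b}.
\]
The levels $s<s_0$ together contribute a factor $\poly(k,d,n,\lambda)=(2\lambda)^{O(r)}$.

For $s\ge s_0$, we have $1/\eta_s=O(\lambda n/s)$ because $j+d\le\lambda n$. We also have $b_s\ge c_0s/(2\ln(5/\eta_s))$. So the factor at level $s$ is $(2\lambda n/s)^{O(b_s)}$. The intervals $(s-b_s,s]$ are disjoint, and thus
\[
\sum_{\text{levels }s}b_s\ln(2\lambda n/s)\le\sum_{i=1}^n\ln(2\lambda n/i)\le n\ln(2e\lambda).
\]
It follows that $N_n\le(2\lambda)^{O(r)}N_{r+1}$. Together with~\eqref{eq:first}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P$ be a maximal subset of $S=S(V,R,\delta)$ with pairwise distances greater than $3\eps$. By Propositions~\ref{prop:dimred} and~\ref{prop:count}, $|P|\le(2\lambda)^{O(r)}(R/\eps)^r$. The sets $S\cap B(x,3\eps)$, for $x\in P$, cover $S$. By Proposition~\ref{prop:coarse}, each has an $\eps$-cover of size at most $(6\lambda)^{C_0r}$. Finally, $\lambda^r\le2kd$ by~\eqref{eq:params}.
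\end{proof}

\subsection{Lower Bounds}\label{ssec:lower}

\begin{proposition}\label{prop:lower}
Let $m\ge k$ and $\eps\le R/2$. Then $f(R,d,\eps,\delta,k,m)\ge\max\{k,(R/\eps)^r\}$ for every $\delta\ge0$. If $\delta>\eps^d$, then $f$ grows exponentially with $m$.
\end{proposition}
\begin{proof}
Note that $r\le k\le m$. If $V^\perp=\Sym^d(\R^r)$, then $S$ contains an $r$-dimensional ball of radius $R$, and comparing volumes gives the bound $(R/\eps)^r$. If $V^\perp$ is spanned by $e_1^{\otimes d},\dots,e_k^{\otimes d}$, then $S$ contains the $k$ points $Re_i$, whose pairwise distances exceed $2\eps$. For any $V$, the set $S$ contains the $m$-dimensional ball of radius $\min\{R,\delta^{1/d}\}$. So $f\ge(\min\{R,\delta^{1/d}\}/\eps)^m$.
\end{proof}

\subsection{Algorithmic Version}\label{ssec:alg}

The list in Lemma~\ref{lem:list} is found by maximizing a polynomial on a sphere, which we do not know how to do efficiently. We replace it with the following lemma.

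\begin{lemma}\label{lem:guess}
There are a universal constant $c_1>0$ and a randomized algorithm with the following guarantee. Given $V$ of codimension at most $k$ in $\Sym^d(\R^m)$, it uses $\poly\big(\binom{m+d}{d}\big)$ operations and outputs $y\in\R^m$. Every unit vector $x\in Z(V,c_1^d)$ satisfies $\pr[|y-x|\le1/10]\ge\exp(-O(dk^{1/d}))$.
\end{lemma}
\begin{proof}
Set $\eta=1/900$, $c_1=\eta/30$ and $\kappa=100\eta^{-2}dk^{1/d}$. Let $\xi=g/\sqrt\kappa$, where $g$ is a standard complex Gaussian vector in $\mathbb C^m$. All pairings below are bilinear, with no conjugation. For a real symmetric tensor $T$ and $z\in\mathbb C^m$, let $T[z^j]$ be the contraction of $j$ indices of $T$ with $z$, and define the quadratic form
\[
Q_z(T)=\sum_{j=0}^d\|T[z^j]\|^2 .
\]
The algorithm is as follows.
\begin{enumerate}
\item Draw $z$ with the law of $\xi$.
\item Search for a linear functional $\pE$ on the real polynomials of degree at most $2d$ in $u\in\R^m$, such that $\pE[1]=1$, $\pE[F^2]\ge0$ whenever $\deg F\le d$, and
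\begin{gather*}
\pE|u|^{2j}\le1+\eta\quad(1\le j\le d),\qquad \pE|z\cdot u-1|^{2d}\le\eta^{2d},\\
\pE\,Q_z(\Pi_Vu^{\otimes d})\le(\eta/2)^{2d}.
\end{gather*}
Use the ellipsoid method, stopped after $\poly\big(\binom{m+d}{d}\big)$ operations.
\item Output $y=\pE[u]$ if a solution was found, and $y=0$ otherwise.
\end{enumerate}
Fix $x$. We show that the algorithm succeeds with probability at least $1/2$ if it is run on $z=x+\xi$ instead. The likelihood ratio of $x+\xi$ with respect to $\xi$ has second moment $e^{2\kappa}$. By Cauchy--Schwarz, the actual algorithm then succeeds with probability at least $e^{-2\kappa}/4$, as required.

\emph{A likely event.} Let $z=x+\xi$ and $W=V^\perp$. We have $\E\|\Pi_W\xi^{\otimes d}\|^2\le k\,d!\,\kappa^{-d}\le\eta^{2d}/100$. For $i\le d$, we have $\E\|T[\xi^i]\|^2=i!\,\kappa^{-i}\|T\|^2\le\|T\|^2$. The binomial expansion of $T[z^j]$ then gives $\E\|T[z^j]\|^2\le4^j\|T\|^2$, so
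\[
\E\,Q_z(\Pi_Vx^{\otimes d})\le2\cdot4^dc_1^{2d}=2(\eta/15)^{2d}.
\]
Also $\E|\xi\cdot x|^2=1/\kappa$ and $\E|\xi|^2=m/\kappa$. By Markov's inequality, each of the following fails with probability at most $1/10$:
\begin{equation}\label{eq:events}
\|\Pi_W\xi^{\otimes d}\|\le\eta^d,\qquad Q_z(\Pi_Vx^{\otimes d})\le\tfrac12(\eta/2)^{2d},\qquad|\xi\cdot x|\le\eta/2,\qquad|\xi|^2\le m .
\end{equation}
Assume from now on that all four hold.

\emph{A solution is found.} Put $\Delta=\binom{m+d}{d}$. The program has at most $\Delta^2$ variables, namely the values of $\pE$ on monomials. By Cauchy--Schwarz, these are at most $2$ in absolute value on the feasible set. The coefficients of the constraints are at most $2^{\poly(\Delta)}$. By~\eqref{eq:events}, evaluation at $x$ satisfies the displayed constraints with slack $2^{-O(d)}$.

Mix this functional with the standard Gaussian expectation, giving the latter weight $2^{-\poly(\Delta)}$. The Gaussian moment matrix is a positive definite integer matrix with entries at most $(2d)^d$, so its least eigenvalue is at least $2^{-\poly(\Delta)}$. Hence the feasible set contains a ball of radius $2^{-\poly(\Delta)}$ in the hyperplane $\pE[1]=1$, and the ellipsoid method finds a solution in the allotted time.

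\emph{Every solution is accurate.} We first note that $|\pE F|^{2d}\le\pE|F|^{2d}$ for each affine function $F$ with complex coefficients. To see this, multiply $F$ by a phase so that $a=\pE F$ is real, and let $F_1=\mathrm{Re}\,F$. The polynomial $|F|^{2d}-F_1^{2d}$ is a sum of squares by the binomial theorem. So is $F_1^{2d}-a^{2d}-2da^{2d-1}(F_1-a)$, being a nonnegative univariate polynomial in $F_1$. Applying $\pE$ to their sum gives the inequality. In particular, $|z\cdot y-1|\le\eta$.

Expanding $\xi^{\otimes d}=(z-x)^{\otimes d}$ shows that $|\langle T,\xi^{\otimes d}\rangle|^2\le4^dQ_z(T)$ for all symmetric $T$. Splitting $T=\Pi_WT+\Pi_VT$ and using~\eqref{eq:events}, we get
\[
|\langle T,\xi^{\otimes d}\rangle|^2\le2\eta^{2d}\|T\|^2+2\cdot4^dQ_z(\Pi_VT).
\]
The difference of the two sides is a nonnegative quadratic form in $T$, hence a sum of squares. We may therefore substitute $T=u^{\otimes d}$ and apply $\pE$. This gives
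\[
\pE|\xi\cdot u|^{2d}\le2(1+\eta)\eta^{2d}+2\eta^{2d}\le(3\eta)^{2d},
\]
so $|\xi\cdot y|\le3\eta$. Thus $x\cdot y=z\cdot y-\xi\cdot y\ge1-4\eta$. Since $|y|^2\le\pE|u|^2\le1+\eta$, we conclude that $|y-x|^2\le9\eta=1/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $c=c_1/20$. A \emph{trial} starts with $x_0=0$ and $t=R$, and repeats the following while $t>\eps/2$.
\begin{enumerate}
\item Let $E=x_0^\perp$. Let $e=x_0/|x_0|$, with $e=0$ if $x_0=0$.
\item Run Lemma~\ref{lem:guess} on $V_E$ to obtain $y\in E$. (If $E=\{0\}$, take $y=0$.)
\item Draw $\alpha',\beta'$ independently and uniformly from the $21$ multiples of $t/10$ in $[-t,t]$.
\item Replace $x_0$ by $x_0+\alpha'e+\beta'y$, and $t$ by $t/2$.
\end{enumerate}
The trial outputs the final $x_0$.

Fix $x\in S=S(V,R,\delta)$, and suppose that $|x-x_0|\le t$ at the start of a round. Write $x=x_0+\alpha e+\Pi_Ex$ and $\beta=|\Pi_Ex|$, so that $|\alpha|,\beta\le t$. With constant probability, $|\alpha'-\alpha|\le t/10$. If $\beta\le t/10$, then the choice $\beta'=0$ leaves an error of at most $t/5$.

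Otherwise $\beta>\eps/20$, so $v=\Pi_Ex/\beta$ lies in $Z(V_E,c_1^d)$ by Fact~\ref{fact:proj}. With probability $\exp(-O(dk^{1/d}))$, we then have $|y-v|\le1/10$ and $|\beta'-\beta|\le t/10$, and the new error is at most $3t/10$. In both cases the error is at most $t/2$.

There are at most $\log_2(4R/\eps)$ rounds. Hence a trial ends within $\eps/2$ of $x$ with probability at least $1/M_0$, where $M_0=(2R/\eps)^{O(dk^{1/d})}$.

By Theorem~\ref{thm:main} at radius $\eps/4$, the set $S$ has an $\eps/2$-cover $\mathcal N\subseteq S$. By~\eqref{eq:params}, it satisfies $\ln|\mathcal N|=O(dk^{1/d}\ln(2R/\eps))$. The algorithm outputs the results of $O(M_0\,dk^{1/d}\ln(2R/\eps))$ independent trials. By a union bound, with probability at least $9/10$ each point of $\mathcal N$ is within $\eps/2$ of an output. The outputs then form an $\eps$-cover of $S$.
\end{proof}

\section{From Moments to Covers of the Parameters}\label{sec:params}

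We conclude by combining Theorem~\ref{thm:alg} with the reduction of~\cite[Section 4.1]{DK20}.

\begin{corollary}\label{cor:moments}
Let $v_1,\dots,v_k\in\R^m$, let $w_1,\dots,w_k\ge0$, and let $w>0$ and $0<\eps\le R$. Suppose we are given a tensor $T$ with $\|T-\sum_iw_iv_i^{\otimes2d}\|\le\tau$, where $\tau=w(c\eps)^{2d}/2$. Within the size and time bounds of Theorem~\ref{thm:alg}, and with one eigendecomposition, we can compute a set that with probability at least $9/10$ contains a point within $\eps$ of every $v_i$ with $w_i\ge w$ and $|v_i|\le R$.
\end{corollary}
\begin{proof}
The quadratic form $p\mapsto\langle T,p\otimes p\rangle$ differs by at most $\tau\|p\|^2$ from $\sum_iw_ip(v_i)^2$, which has rank at most $k$. So all but its $k$ largest eigenvalues are at most $\tau$. Let $V$ be the span of the eigenvectors for these remaining eigenvalues. Then $w_ip(v_i)^2\le2\tau\|p\|^2$ for all $p\in V$. The vectors $v_i$ in the statement therefore lie in $S(V,R,(c\eps)^d)$, and Theorem~\ref{thm:alg} applies.
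\end{proof}

\begin{thebibliography}{DNNS22}

\bibitem[AK08]{AK08} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74, 2008.

\bibitem[BKS17]{BKS17} B.~Barak, P.~Kothari, and D.~Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In \emph{STOC}, 2017.

\bibitem[BP24]{BP24} S.~Basu and L.~Parida. Bounds on the realizations of zero-nonzero patterns and sign conditions of polynomials restricted to varieties and applications. arXiv:2411.11729.

\bibitem[CQW26]{CQW26} Y.~Cao, H.~Qi, and H.~Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

\bibitem[CW01]{CW01} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8, 2001.

\bibitem[DK20]{DK20} I.~Diakonikolas and D.~M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. In \emph{FOCS}, 2020. arXiv:2012.07774.

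\bibitem[DK25]{DK25} I.~Diakonikolas and D.~M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. In \emph{FOCS}, 2025.

\bibitem[DNNS22]{DNNS22} T.~d'Orsi, R.~Nasser, G.~Novikov, and D.~Steurer. Higher degree sum-of-squares relaxations robust against oblivious outliers. arXiv:2211.07327.

\bibitem[DX13]{DX13} F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.

\bibitem[ERV22]{ERV22} A.~A. Erg\"ur, J.~Rebollo Bueno, and P.~Valettas. Approximate real symmetric tensor rank. arXiv:2207.12529.

\bibitem[FK99]{FK99} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.

\bibitem[Gor88]{Gor88} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}. Springer, 1988.

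\bibitem[Kan11]{Kan11} D.~M. Kane. A small PRG for polynomial threshold functions of Gaussians. In \emph{FOCS}, 2011.

\bibitem[Lot15]{Lot15} M.~Lotz. On the volume of tubular neighborhoods of real algebraic varieties. \emph{Proc. Amer. Math. Soc.}, 143, 2015.

\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[MMP16]{MMP16} S.~Mendelson, E.~Milman, and G.~Paouris. Generalized dual Sudakov minoration via dimension reduction -- a program. arXiv:1610.09287.

\bibitem[NW15]{NW15} Z.~Nie and A.~Y. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. \emph{J. Combin. Theory Ser. A}, 134, 2015.

\bibitem[Sze75]{Sze75} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. Amer. Math. Soc., fourth edition, 1975.

\bibitem[TH26]{TH26} Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.

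\bibitem[ZK23]{ZK23} Y.~Zhang and J.~Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

\end{thebibliography}

\appendix

\section{Proof of Fact~\ref{fact:geg}}\label{app:geg}

Let $\alpha=(q-2)/2$. We use three classical properties of $\Gamma$~\cite[Section 4.7]{Sze75}. It has $d$ real roots $1>t_1>\dots>t_d>-1$. Its derivative at $1$ is $\Gamma'(1)=d(d+q-2)/(q-1)\le A$. Finally, the function $F(\theta)=(\sin\theta)^\alpha\,\Gamma(\cos\theta)$ satisfies
\[
F''=\Big(\frac{\alpha(\alpha-1)}{\sin^2\theta}-(d+\alpha)^2\Big)F .
\]
The function $F$ is positive on $(0,\arccos t_1)$ and vanishes at both endpoints. At a point $\theta$ where it attains its maximum on this interval, $F''\le0$. Hence $\sin^2\theta\ge\alpha(\alpha-1)/(d+\alpha)^2$. Since $q\ge8$,
\[
1-t_1\ge1-\cos\theta\ge\frac{\sin^2\theta}{2}\ge\frac{3q^2}{64(q+d)^2}\ge\rho_0^2 .
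\]
Now let $\rho=|a-v|\le\rho_0$, so that $a\cdot v=1-\rho^2/2$. The numbers $u_i=\rho^2/(2(1-t_i))$ lie in $[0,1/2]$, and their sum is $\Gamma'(1)\rho^2/2$. Therefore
\[
\Gamma(a\cdot v)=\prod_{i=1}^d(1-u_i)\ge\exp\Big(-2\sum_{i=1}^du_i\Big)\ge e^{-A\rho^2}.
\]

\end{document}
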